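\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,microtype,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{A Water-Filling Law for Single-Point Distributed\\ Zeroth-Order Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-point zeroth-order (ZO) methods are meant for environments that change between any two queries. For smooth non-convex objectives, the known rate after $K$ rounds is $K^{-1/3}$ when the environment is redrawn independently, against $K^{-1/2}$ when it can be frozen for two queries. Real environments are correlated in time and fit neither model. We determine the minimax number of rounds for a network of agents under an arbitrary noise spectrum. The noise in the values acts through one number, the water level in Shannon's water-filling formula. For piecewise monotone spectra, our upper and lower bounds match up to constants once the dimension is logarithmic in the other parameters. The exponent $1/3$ is optimal when the spectrum is bounded away from zero, however slowly the environment changes. A spectral zero of order $\beta$ raises the exponent to $\frac{\beta+1}{\beta+3}$, capped at $\frac12$ if the environment also perturbs the gradients. In particular, one query at a time attains the two-point rate under band-limited fading.
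\end{abstract}

\section{Introduction}
Let $n$ agents occupy the nodes of a connected graph of diameter $D$. Agent $i$ has a local function $F_i:\R^d\to\R$, and the agents seek a stationary point of the non-convex objective
\begin{equation}
\F(x)=\frac1n\sum_{i=1}^nF_i(x).
\end{equation}
In round $k$, agent $i$ chooses \emph{one} point $x$ and observes
\begin{equation}
\tilde f_{i,k}(x)=f_i(x,\xi_{i,k})+\zeta_{i,k},
\end{equation}
a noisy version of $F_i(x)$. Here $\xi_{i,k}$ is the state of the environment and $\zeta_{i,k}$ is measurement noise.

\citet{MA} argue for this model with the example of a wireless channel, which has already changed when a second query is made. They take the environment to be i.i.d.\ and show that $\E\|\nabla\F\|^2$ can be driven down at a rate arbitrarily close to $K^{-1/3}$. Two-point methods query the same environment twice and reach $K^{-1/2}$ \citep{GL}. A channel, however, is neither frozen nor redrawn from scratch. It is a correlated process, usually described by its spectrum. So what does the restriction to one query at a time cost in a given environment?

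We answer this question. Let $S$ be the spectrum of the noise in the values, $\sigma^2$ the variance of the noise in the slopes, $L$ the smoothness constant and $\Delta$ the initial gap. Define the \emph{power} $P$ and the \emph{water level} $\lambda=\lambda(P)$ by
\begin{equation}\label{water}
P=\frac{n\epsilon^4}{dL^2},\qquad \int_{-1/2}^{1/2}\big(\lambda-S(\omega)\big)_+\,d\omega=P .
\end{equation}
Under the conditions of Theorems \ref{upper} and \ref{lower}, the optimal number of rounds to reach $\E\|\nabla\F\|^2\le\epsilon^2$ is of order
\begin{equation}\label{law}
\boxed{\;\bar K=\frac{\Delta L}{\epsilon^2}\left(D+\frac{d^2L^2\,\lambda}{n\epsilon^4}+\frac{d\sigma^2}{n\epsilon^2}\right).\;}
\end{equation}
The constants on the first two terms are absolute. Those on the third depend only on the shape of the spectrum of the slope noise.

The middle term equals $d\lambda/P$ and has a communication meaning. The objective must send the agents about $\Delta L/\epsilon^2$ descent directions, each worth about $d$ nats. Smoothness limits the power of this transmission to $P$, and $2\lambda$ is the marginal energy cost of a nat on a Gaussian channel with noise spectrum $S$ \citep{Shannon}.

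\subsection{Related Work}

\begin{table}[t]
\caption{Rates for $\E\|\nabla\F\|^2$ with smooth non-convex objectives. The rates of this paper have matching lower bounds (Corollary \ref{rates}).}
\label{table}
\begin{center}\small
\begin{tabular}{llll}
\toprule
Reference & Queries & Environment & Rate\\
\midrule
\citet{GL} & Two-point & frozen for two queries & $K^{-1/2}$\\
\citet{MA} & One-point & i.i.d. & $K^{-1/3+\delta}$, any $\delta>0$\\
This paper & One-point & spectrum bounded below & $K^{-1/3}$\\
This paper & One-point & spectral zero of order $\beta$ & $K^{-\min\{1/2,\,(\beta+1)/(\beta+3)\}}$\\
This paper & One-point & band-limited & $K^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\textbf{Single-Point Estimates}: Our estimate descends from those of \citet{FKM} and \citet{MA}. Filtering has been used before to improve such estimates. Residual feedback differences successive values \citep{ZZJZ}, \citet{CTL} import high-pass and low-pass filters from extremum seeking, and \citet{LM} use correlated ``zig-zag'' perturbations. Placing a probing signal at frequencies where the noise is weak is classical in system identification \citep{Mehra}. Our algorithm combines these ideas.

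\textbf{Dependent Noise}: Random perturbations tolerate any noise that is independent of them \citep{PT,APT,Loginov}. The resulting bounds depend on the size of the noise and gain nothing from its correlation. \citet{Prokhorov} prove upper and lower bounds for convex ZO problems under Markovian noise in terms of the mixing time. We know of no earlier characterization of ZO complexity by the noise spectrum.

\textbf{Lower Bounds}: Chains of hidden directions underlie the first-order bounds of \citet{CDHS} and \citet{Arjevani}. The closest ZO work is that of \citet{XY}. They make each link of a chain cost a $d$-dimensional estimation, and obtain $\Omega(d\epsilon^{-4})$ with reusable samples and $\Omega(d\epsilon^{-2})$ with exact values, in dimension at least of order $\epsilon^{-2}\log(1/\epsilon)$. We follow that principle and also use a truncated simulation of the oracle. Our geometry belongs to the family of hidden descent paths \citep{BM}, whose multiscale versions give exact-oracle bounds in fixed dimension \citep{OPW,ZLS}. We need a version that is exactly linear in the next hidden direction, and we construct it in full. Splitting a chain between distant agents is due to \citet{Scaman}; see \citet{LDS} for the non-convex case. Viewing an oracle as a channel with feedback goes back at least to \citet{RR}, and our converse resembles the fact that feedback at most doubles Gaussian capacity \citep{CP}.

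\subsection{Challenges and Contribution}
The usual lower bound limits the information in each answer and then adds up the costs of the links. Correlated noise defeats both steps. Band-limited noise is perfectly predictable from its past, so a single answer can be arbitrarily informative. Moreover, once a link is solved, its answers become measurements of the noise and help with later links. We add to every link a small random tilt that is never disclosed, and we charge all links against one information budget for the entire run.

For the upper bound, the iterate depends on past noise and is therefore correlated with future noise. Since we assume no mixing, the error of the estimate must be controlled without any independence between the two.

The contributions are the following.
\begin{itemize}
\item We give a single-point method with spectrally shaped perturbations that attains (\ref{law}). It needs only second-moment bounds on the noise and allows arbitrary heterogeneity.
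\item We prove the matching lower bound for every spectrum, against all randomized algorithms, with unrestricted queries and messages.
\item We deduce a continuum of optimal exponents between the one-point and two-point rates (Table \ref{table}).
\end{itemize}

\subsection{Notation}
Frequencies lie on the circle $[-\frac12,\frac12]$, and integrals without limits are over this circle. For a finite real sequence $b$, $\hat b(\omega)=\sum_kb_ke^{2\pi\mathrm{i}k\omega}$. For an even function $S$, $\mathsf T(S)$ is the Toeplitz matrix with $b^\top\mathsf T(S)b=\int|\hat b|^2S$. We write $\circ$ for the entrywise product, $\Lip$ for the Lipschitz constant, and $|A|$ for Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Problem Assumptions}
\begin{assumption}\label{obj}
(the objective) $\nabla\F$ is $L$-Lipschitz and $\F(0)-\inf\F\le\Delta$. The local functions are otherwise arbitrary.
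\end{assumption}

\begin{assumption}\label{env}
(the environment) The random functions $\tilde f_{i,k}$ are drawn in advance, independently of the algorithm's randomness. There are even functions $S,S_1\ge0$, with $S$ integrable and $S_1$ bounded, such that the aggregate error $\nu_k=n^{-1/2}\sum_i(\tilde f_{i,k}-F_i)$ satisfies, for every finite real sequence $b$,
\begin{equation}\label{spec}
\E\sup_x\Big|\sum_kb_k\nu_k(x)\Big|^2\le\int|\hat b|^2S,\qquad
\E\Lip\Big(\sum_kb_k\nu_k\Big)^2\le\int|\hat b|^2S_1 .
\end{equation}
\end{assumption}

Two cases are typical. If $\tilde f_{i,k}=F_i+\zeta_{i,k}$ with independent centered stationary processes $\zeta_i$ of spectral density $S$, then (\ref{spec}) holds with $S_1=0$. In the \emph{fading model},
\[
\tilde f_{i,k}(x)=F_i(x)+\langle\phi(x),\xi_{i,k}\rangle,\qquad \|\phi\|\le\sigma_0,\qquad\Lip(\phi)\le\sigma,
\]
where the $\xi_i$ are independent centered processes with $\E\langle\xi_{i,k},\xi_{i,l}\rangle=\mathsf T(S_\xi)_{kl}$ and $\int S_\xi=1$. Then $S=\sigma_0^2S_\xi$ and $S_1=\sigma^2S_\xi$. If $\phi$ varies with $i$ or the agents' environments are dependent, (\ref{spec}) holds with both spectra multiplied by $n$.

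In general we put $\sigma^2=\int S_1$ and describe the shape of $S_1$ by
\[
\tau=\frac{\sup S_1}{\sigma^2}\ge1,\qquad
\kappa=\sup_{0<\omega_0\le1/2}\ \frac{\omega_0}{\sigma^2}\inf_{|\omega|\le\omega_0}S_1(\omega)\le\frac12 .
\]
Thus $\tau$ is a coherence time, and $\kappa>0$ whenever $S_1$ is bounded below near frequency zero. When $S_1=0$, all terms containing $\sigma$ are absent.

\begin{assumption}\label{graph}
(the graph) The graph is undirected and connected. In each round, every agent makes one query and then exchanges arbitrary messages with its neighbors. The agents share a random seed and know the graph and $L,\Delta,S,S_1$.
\end{assumption}

Let $K^*$ be the least number of rounds after which some algorithm guarantees $\E\|\nabla\F(\hat x)\|^2\le\epsilon^2$ on every instance satisfying these assumptions, where $\hat x$ is the output of agent $1$. Throughout, $\epsilon^2\le\Delta L$.

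\section{Algorithm Description}
A \emph{filter} is a real sequence $a=(a_0,\dots,a_J)$, extended by zero, with $\sum_ja_j=0$ and $\sum_ja_j^2=1$. Write $q=|\hat a|^2$ and $q_\infty=\max q\ge1$. Algorithm \ref{alg} uses the filter twice. It colors the perturbations, which moves the gradient information to the frequencies favored by $q$. It then filters the answers, which rejects the noise at the other frequencies.

\begin{algorithm}[ht]
\caption{Single-point descent with shaped perturbations}
\label{alg}
{\bfseries Input:} a filter $a$, a radius $\gamma$, a block length $M$, a number of blocks $T$, and $x_0=0$
\begin{algorithmic}[1]
\FOR{$t=0$ {\bfseries to} $T-1$, at every agent $i$,}
\STATE Draw fresh independent vectors $e_j,e'_k\sim N(0,I_d)$ from the shared seed
\STATE In round $k=1,\dots,M+J$ of the block, query $x_t+\gamma z_k$ and call the answer $y_{i,k}$, where
\[z_k=\frac1{\sqrt2}\Big(\sum_{j=k-J}^ka_{k-j}e_j+e'_k\Big)\]
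\STATE Form the local estimate
\[g_i=\frac{\sqrt2}{\gamma M}\sum_{j=1}^Me_j\sum_{k=j}^{j+J}a_{k-j}\,y_{i,k}\]
\STATE Compute $g=\frac1n\sum_ig_i$ along a spanning tree, in at most $2D$ rounds
\STATE Set $x_{t+1}=x_t-g/L$
\ENDFOR
\STATE Output $x_t$ for a common index $t$ drawn uniformly from $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
All agents query the same point, so $g$ depends only on $\F+n^{-1/2}\nu_k$ and heterogeneity cancels exactly. Only vectors in $\R^d$ are exchanged, and all agents return the same point. The white component $e'_k$ damps the harmonics that a nonlinear noise field creates from the colored component (Lemma \ref{hermite}).
\end{remark}

\section{Convergence Result}
We first bound the error of the estimate for an arbitrary filter.

\begin{proposition}\label{estimate}
Under Assumptions \ref{obj}--\ref{graph}, the estimate of every block satisfies
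\begin{multline*}
\E\|g-\nabla\F(x_t)\|^2\le4L^2\gamma^2d+\frac CM\bigg[dq_\infty\big(\E\|\nabla\F(x_t)\|^2+L^2\gamma^2d\big)\\
+\frac d{n\gamma^2}\int qS+\frac{\sigma^2}n\big(\tau+d\min\{q_\infty,\tau\}\big)\bigg].
\end{multline*}
Proof: Appendix \ref{appA}.
\end{proposition}

A narrow filter can make $\int qS$ small. It also makes $q_\infty$ large, because a narrow band carries few independent directions per round. Water-filling balances the two effects.

Call a symmetric finite union of arcs $A$ \emph{quiet} if
\[
|A|\ge\frac P{2\lambda}\qquad\text{and}\qquad\int_AS\le2\lambda|A| .
\]
By (\ref{water}), the set $\{S<\lambda\}$ satisfies both inequalities with a factor of two to spare. Approximating it by arcs shows that quiet sets always exist. Let $N$ be the least number of arcs in one, and put
\[
d_0=N\log\Big(2+\frac1P\int S\Big).
\]
For piecewise monotone $S$, $N$ is at most the number of pieces, whatever the value of $P$.

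\begin{lemma}\label{filter}
There is a filter with $q_\infty\le16\lambda/P$, $\int qS\le32\lambda$ and $J\le Cd_0\lambda/P$.

Proof: Appendix \ref{appfilter}.
\end{lemma}

\begin{theorem}\label{upper}
Let Assumptions \ref{obj}--\ref{graph} hold. For every filter, Algorithm \ref{alg} with suitable $\gamma,M,T$ reaches $\E\|\nabla\F(\hat x)\|^2\le\epsilon^2$ within
\begin{equation}\label{anyfilter}
C\frac{\Delta L}{\epsilon^2}\Big(D+J+dq_\infty+\frac dP\int qS+\frac{\sigma^2}{n\epsilon^2}\big(\tau+d\min\{q_\infty,\tau\}\big)\Big)
\end{equation}
rounds. In particular, if $d\ge d_0$, then
\[
K^*\le C\frac{\Delta L}{\epsilon^2}\Big(D+\frac{d^2L^2\lambda}{n\epsilon^4}+\tau\frac{d\sigma^2}{n\epsilon^2}\Big).
\]
Proof: Appendix \ref{appupper}.
\end{theorem}

\section{Optimal Convergence Rate}
The converse needs no regularity of $S$.

\begin{theorem}\label{lower}
Suppose that $\Delta L\ge C\epsilon^2$ and $d\ge C\log(n\bar K)$, with $\bar K$ as in (\ref{law}). For every connected graph and all spectra with $S\ge(\epsilon/L)^2S_1$,
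\[
K^*\ge c\frac{\Delta L}{\epsilon^2}\Big(D+\frac{d^2L^2\lambda}{n\epsilon^4}+\kappa\frac{d\sigma^2}{n\epsilon^2}\Big).
\]
The condition relating $S$ and $S_1$ is needed only for the third term. The second term is necessary even if communication is instantaneous and the noise is additive, stationary Gaussian with spectrum $S$, and independent across agents. With $\lambda(P/n)$ in place of $\lambda(P)$, it remains necessary when all local functions are identical.

Proof: Appendices \ref{appC} and \ref{appD}.
\end{theorem}

Theorems \ref{upper} and \ref{lower} together give (\ref{law}). For additive noise they determine $K^*$ up to absolute constants, jointly in $\Delta,L,\epsilon,d,n$, the graph and the spectrum. In the fading model, the condition relating the spectra is simply $\epsilon\le L\sigma_0/\sigma$.

\begin{corollary}\label{rates}
Fix the graph, $L$, $\Delta$, a piecewise monotone $S$, and $S_1$. If $S_1\ne0$, assume that $\kappa>0$ and that $S$ dominates a positive multiple of $S_1$. Let $\epsilon\to0$ with $d/\log(1/\epsilon)\to\infty$ and $d=\epsilon^{-o(1)}$. Then $\epsilon^2=(K^*)^{-r+o(1)}$, where $r$ is as follows.
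\begin{center}
\begin{tabular}{lcc}
\toprule
 & $S_1=0$ & $S_1\ne0$\\
\midrule
$\inf S>0$ & $1/3$ & $1/3$\\[2pt]
$S(\omega)\asymp\operatorname{dist}(\omega,\mathcal Z)^\beta$, with $\beta>0$ and $\mathcal Z$ finite and nonempty & $\frac{\beta+1}{\beta+3}$ & $\min\{\frac12,\frac{\beta+1}{\beta+3}\}$\\[2pt]
$S$ vanishes on an arc & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Both theorems apply for small $\epsilon$. As $P\to0$, (\ref{water}) gives $\lambda\asymp1$, $\lambda^{1+1/\beta}\asymp P$ and $\lambda\asymp P$ in the three cases. Substitute these in (\ref{law}).
\end{proof}

\section{Worked Examples}
We assume the conditions of both theorems throughout this section. Note that $\lambda\ge P+\inf S$.

\textbf{White noise.} If $S\equiv\sigma_0^2$ and $S_1=0$, then $\lambda=P+\sigma_0^2$ and
\[
K^*\asymp\frac{\Delta L}{\epsilon^2}\Big(D+d+\frac{d^2L^2\sigma_0^2}{n\epsilon^4}\Big).
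\]
Hence no bound that is polynomial in $d$ can improve the exponent $1/3$ of \citet{MA}.

\textbf{Gauss--Markov fading.} Take the spectra of the fading model with autocorrelation $\varrho^{|k-l|}$, where $0\le\varrho\le1-1/d$. Then $\inf S_\xi\ge(1-\varrho)/2$, $\tau\le2d$ and $\kappa\ge c$. The filter $(1,-1)/\sqrt2$ has $q_\infty=2$ and $\int qS_\xi=1-\varrho$. By (\ref{anyfilter}) and Theorem \ref{lower}, with absolute constants,
\[
K^*\asymp\frac{\Delta L}{\epsilon^2}\Big(D+d+(1-\varrho)\frac{d^2L^2\sigma_0^2}{n\epsilon^4}+\frac{d\sigma^2}{n\epsilon^2}\Big).
\]
Slow fading shrinks the one-point term, but the exponent is $1/3$ for every fixed $\varrho<1$.

\textbf{Band-limited fading.} Let $S_\xi$ be uniform on $[-\omega_0,\omega_0]$, with $1/d\le\omega_0\le1/4$. Then $\lambda\le2P$, $\tau\le d$ and $\kappa=1/2$, and Lemma \ref{filter} gives $q_\infty\le32$. Therefore, again with absolute constants,
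\[
K^*\asymp\frac{\Delta L}{\epsilon^2}\Big(D+d+\frac{d\sigma^2}{n\epsilon^2}\Big).
\]
This is the two-point complexity, although no environment is ever queried twice.

\textbf{Fading with one step of memory.} Let each $\xi_{i,k}$ be the normalized sum of two consecutive terms of a centered i.i.d.\ sequence. Then $S_\xi(\omega)=1+\cos2\pi\omega$ has a zero of order two, so the exponent is $1/2$. This environment is independent of its state two rounds earlier. Yet it is asymptotically easier than a Gauss--Markov environment with $\varrho=0.999$.

\textbf{The number of agents.} For additive noise with a zero of order $\beta$ and small $P$, the middle term of (\ref{law}) is of order $d\,(dL^2/(n\epsilon^4))^{1/(\beta+1)}$. With arbitrary local functions, the optimal speedup in this term is therefore $n^{1/(\beta+1)}$, which is sublinear.

\section{Conclusion}
The cost of making one query at a time is set by the quietest frequencies of the environment, through the water level (\ref{water}). Shaping the perturbations achieves this cost, and no algorithm does better by more than a constant factor.

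The result has three limits. The lower bound needs logarithmic dimension. For general $S_1$, the constants on the slope term differ by the shape factor $\tau/\kappa$. Finally, the algorithm uses a known spectrum and exact averaging, and we have not analyzed a version that learns the spectrum or relies only on gossip.

\appendix
\section{Estimated Gradient}\label{appA}
Fix a block, number its rounds from $1$, and write $x=x_t$. The Gaussian vectors of the block are independent of the pair $(x,(\nu_k)_k)$. Let $\E_z$ denote expectation over these vectors alone. Each $z_k$ is standard Gaussian, and
\[
\E z_kz_l^\top=Q_{kl}I,\qquad Q=\tfrac12\big(\mathsf T(q)+I\big)\preceq q_\infty I .
\]
The functions $\nu_k$ are Lipschitz, so all the gradients below exist almost surely.

\subsection{The Slope Noise}
\begin{lemma}\label{hermite}
For every deterministic matrix $X\succeq0$,
\[
\E\sum_{k,l}X_{kl}\big\langle\nabla\nu_k(x+\gamma z_k),\nabla\nu_l(x+\gamma z_l)\big\rangle\le3\tau\sigma^2\tr X .
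\]
\end{lemma}
\begin{proof}
Let $Z=I+\sum_{r\ge0}2^{-r}\mathsf T(q)^{\circ r}$, whose diagonal entries equal $3$. By the Schur product theorem, for every $r\ge0$,
\[
Q^{\circ r}=2^{-r}\mathsf T(q)^{\circ r}+(1-2^{-r})I\preceq Z,\qquad\text{hence}\qquad X\circ Q^{\circ r}\preceq X\circ Z .
\]
Write $X\circ Z=\sum_sb^sb^{s\top}$ with deterministic vectors $b^s$. Condition on $x$ and the noise, and expand $\nabla\nu_k(x+\gamma z)=\sum_\alpha G_{k,\alpha}h_\alpha(z)$ in orthonormal Hermite polynomials. Recall that $\E h_\alpha(z_k)h_{\alpha'}(z_l)$ equals $Q_{kl}^{|\alpha|}$ if $\alpha=\alpha'$ and $0$ otherwise. The conditional expectation of the sum in the lemma is therefore
\begin{align*}
\sum_\alpha\sum_{k,l}X_{kl}Q_{kl}^{|\alpha|}\langle G_{k,\alpha},G_{l,\alpha}\rangle
&\le\sum_s\sum_\alpha\Big\|\sum_kb^s_kG_{k,\alpha}\Big\|^2\\
&=\sum_s\E_z\Big\|\sum_kb_k^s\nabla\nu_k(x+\gamma z_1)\Big\|^2
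\le\sum_s\Lip\Big(\sum_kb^s_k\nu_k\Big)^2 .
\end{align*}
The last expression does not involve $x$. By (\ref{spec}), its expectation is at most $\tau\sigma^2\sum_s\|b^s\|^2=3\tau\sigma^2\tr X$.
\end{proof}

\subsection{Proof of Proposition \ref{estimate}}
Put
\[
Y_j=\sum_ka_{k-j}(\F+n^{-1/2}\nu_k)(x+\gamma z_k),\qquad
G_k=\nabla(\F+n^{-1/2}\nu_k)(x+\gamma z_k).
\]
Then $g=\frac{\sqrt2}{\gamma M}\sum_{j=1}^Me_jY_j$. We compare $g$ with
\[
\tilde g=\frac{\sqrt2}{\gamma M}\sum_{j=1}^M\nabla_{e_j}Y_j=\sum_kb_kG_k,\qquad b_k=\frac1M\sum_{j=1}^Ma_{k-j}^2 .
\]
The weights satisfy $0\le b_k\le1/M$ and $\sum_kb_k=1$. Smoothness, Jensen's inequality and Lemma \ref{hermite} with $X=bb^\top$ give
\begin{equation}\label{A1}
\E\|\tilde g-\nabla\F(x)\|^2\le2L^2\gamma^2d+\frac{6\tau\sigma^2}{nM}.
\end{equation}

We next use the second-order Stein identity \citep{BZ}. For $e\sim N(0,I_M)$ and a locally Lipschitz $Y:\R^M\to\R^M$ that is square integrable together with its derivatives,
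\[
\E\Big(\sum_j(e_jY_j-\partial_jY_j)\Big)^2=\sum_j\E Y_j^2+\sum_{j,l}\E\,\partial_jY_l\,\partial_lY_j\le\sum_j\E Y_j^2+\sum_{j,l}\E(\partial_lY_j)^2 .
\]
Apply it to each of the $d$ coordinates of $e_1,\dots,e_M$, with the other variables fixed, and sum. Then use the Gaussian Poincar\'e inequality $\E_zY_j^2\le(\E_zY_j)^2+\E_z\|\nabla Y_j\|^2$, where $\nabla Y_j$ is the gradient in all the Gaussian variables of the block. This yields
\begin{equation}\label{A2}
\E_z\|g-\tilde g\|^2\le\frac2{\gamma^2M^2}\sum_{j=1}^M\Big(d(\E_zY_j)^2+(d+1)\E_z\|\nabla Y_j\|^2\Big).
\end{equation}
All $z_k$ have the same law and $\sum_ka_k=0$, so $\E_zY_j=n^{-1/2}\E_z\sum_ka_{k-j}\nu_k(x+\gamma z_1)$. By (\ref{spec}),
\begin{equation}\label{A3}
\E(\E_zY_j)^2\le\frac1n\int qS .
\end{equation}
Finally, $\|\nabla Y_j\|^2=\gamma^2\sum_{k,l}X_{kl}\langle G_k,G_l\rangle$ with $X_{kl}=a_{k-j}a_{l-j}Q_{kl}$. Here $\tr X=1$ and $0\preceq X\preceq q_\infty\operatorname{diag}(a_{k-j}^2)$. Split $G_k$ into its two summands. Bound the first with the diagonal matrix, and the second with either the diagonal matrix or Lemma \ref{hermite}. Since $\E\Lip(\nu_k)^2\le\sigma^2$, we get
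\begin{equation}\label{A4}
\E\|\nabla Y_j\|^2\le4\gamma^2q_\infty\big(\E\|\nabla\F(x)\|^2+L^2\gamma^2d\big)+\frac{2\gamma^2\sigma^2}n\min\{q_\infty,3\tau\}.
\end{equation}
Combining (\ref{A1})--(\ref{A4}) proves the proposition.\qed

\section{Proof of Convergence}
\subsection{Proof of Lemma \ref{filter}}\label{appfilter}
Let $A$ be quiet with $N$ arcs. Put $\delta=|A|/(8N+8)$ and $\eta=\frac14(1+P^{-1}\int S)^{-1/2}$. For $j=1,2$, let $A_j$ be the set of points at distance more than $j\delta$ from $A^c\cup\{0\}$. Then $|A_2|\ge|A|-4\delta(N+1)=|A|/2$.

With $m=\lceil2/\delta\rceil$, consider the trigonometric polynomial $\big(\frac{\sin\pi m\omega}{m\sin\pi\omega}\big)^{2r}$ of degree $r(m-1)$. It is at least $4^{-r}$ for $|\omega|\le\frac1{2m}$, and at most $(\delta/(4|\omega|))^{2r}$ everywhere. Normalized to have integral one, it has mass at most $2\delta m4^{-r}\le6\cdot4^{-r}$ outside $[-\delta,\delta]$. Take the least $r$ with $6\cdot4^{-r}\le\eta$.

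The convolution $p$ of this kernel with $1_{A_1}$ is even and takes values in $[0,1]$. It is at most $\eta$ on $A^c\cup\{0\}$ and at least $1-\eta$ on $A_2$. Thus $|p-p(0)|$ is at most $1$ everywhere, at most $\eta$ off $A$, and at least $1/2$ on $A_2$. In particular, $\int(p-p(0))^2\ge|A|/8$.

Let $a$ be the coefficient sequence of $p-p(0)$, shifted and normalized. It is a filter, and
\[
q_\infty\le\frac8{|A|}\le\frac{16\lambda}P,\qquad
\int qS\le\frac8{|A|}\Big(\int_AS+\eta^2\int S\Big)\le32\lambda,\qquad
J\le2rm\le\frac{Cd_0\lambda}P .
\]
These are the three claims.\qed

\subsection{Proof of Theorem \ref{upper}}\label{appupper}
Take $\gamma=\epsilon/(6L\sqrt d)$, $T=\lceil8\Delta L/\epsilon^2\rceil$ and
\[
M=\Big\lceil C\Big(dq_\infty+\frac dP\int qS+\frac{\sigma^2}{n\epsilon^2}\big(\tau+d\min\{q_\infty,\tau\}\big)\Big)\Big\rceil .
\]
For large enough $C$, Proposition \ref{estimate} gives $\E\|g-\nabla\F(x_t)\|^2\le\frac12\E\|\nabla\F(x_t)\|^2+\epsilon^2/4$. By induction, all these moments are finite. Smoothness gives
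\[
\F(x_{t+1})\le\F(x_t)-\frac1{2L}\|\nabla\F(x_t)\|^2+\frac1{2L}\|g-\nabla\F(x_t)\|^2 .
\]
Taking expectations and summing over $t$,
\[
\frac1T\sum_{t<T}\E\|\nabla\F(x_t)\|^2\le\frac{4\Delta L}T+\frac{\epsilon^2}2\le\epsilon^2 .
\]
The algorithm uses at most $T(M+J+2D)$ rounds, which proves (\ref{anyfilter}). The second claim follows from Lemma \ref{filter}.\qed

\section{Proof of the Lower Bound}\label{appC}
\subsection{A Chain That Is Linear in Each Link}
Put $m=d-1$ and write $x=(v,w)\in\R^m\times\R$. Given $\theta_1,\dots,\theta_T\in\R^m$ and lengths $\ell_t>0$, let $p_t=\sum_{s\le t}\ell_s\theta_s$, with $p_0=0$. We say that $x$ \emph{hits} $t$ if
\[
\operatorname{dist}\big(\theta_t,\ \operatorname{span}(v-p_{t-1})\big)\le\tfrac14 .
\]

\begin{lemma}\label{chain}
There are absolute constants $c_0,C_0,\delta_0>0$ and fixed lengths $\ell_t$ such that, for all $m$ and $T$, there are $C^2$ maps $R_0,\dots,R_T:\R^d\to\R$ and $u_1,\dots,u_T:\R^d\to\R^m$ with the following properties.
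\begin{enumerate}
\item[(i)] $R_t$ and $u_{t+1}$ depend only on $\theta_1,\dots,\theta_t$. For $t\ge1$, they vanish at every point that does not hit $t$.
\item[(ii)] The $u_t$ have disjoint supports, $\|u_t\|\le C_0$ and $\Lip(u_t)\le C_0$.
\item[(iii)] Suppose that $0\le\delta\le\delta_0$ and that
\begin{equation}\label{good}
\|p_t-p_s\|^2\le4\sum_{s<j\le t}\ell_j^2,\qquad\|\theta'_t\|\le2\qquad(0\le s<t\le T).
\end{equation}
Then the function
\[
H=R_0+\sum_{t=1}^T\big(R_t+\langle u_t,\theta_t+\delta\theta'_t\rangle\big)
\]
satisfies $\|\nabla^2H\|_{\mathrm{op}}\le C_0$ and $H(0)-\inf H\le C_0T$. Moreover, $\|\nabla H\|\ge c_0$ at every point that does not hit $T$.
\end{enumerate}
Proof: Appendix \ref{appD}.
\end{lemma}

Set
\[
h=\frac{2C_0\epsilon}{c_0L},\qquad\alpha=\frac{2\epsilon h}{c_0},\qquad T=\Big\lfloor\frac\Delta{\alpha C_0}\Big\rfloor\asymp\frac{\Delta L}{\epsilon^2},\qquad\F(x)=\alpha H(x/h).
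\]
We have $T\ge2$ because $\Delta L\ge C\epsilon^2$. From now on, points are measured in units of $h$. Under (\ref{good}), $\F$ satisfies Assumption \ref{obj}, and $\|\nabla\F\|\ge2\epsilon$ at every point that does not hit $T$.

The vectors $\theta_t,\theta'_t$ will be independent with law $N(0,I/m)$. By Gaussian concentration, (\ref{good}) fails with probability at most $2T^2e^{-m/2}$. For each of the three terms of Theorem \ref{lower}, we choose local functions with average $\F$ and an admissible noise. We show that if $K$ is at most a small constant times that term, then every deterministic $K$-round algorithm satisfies
\begin{equation}\label{goal}
\Pr(\hat x\text{ hits }T)\le(nK+1)Te^{-m/32}.
\end{equation}

This suffices. Conditioning on the seed extends (\ref{goal}) to randomized algorithms. Since $K,T\le C\bar K$ and $d\ge C\log(n\bar K)$, with probability at least $1/2$ condition (\ref{good}) holds and $\hat x$ does not hit $T$. Some admissible instance therefore has $\E\|\nabla\F(\hat x)\|^2\ge2\epsilon^2$. Finally, the largest of three terms is at least a third of their sum.

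We use the following bound on the chance of a hit. Suppose that $m\ge8$ and that $\sqrt m\,\theta$ is Gaussian, with any mean and with covariance $\Gamma\preceq I$ satisfying $\tr\Gamma\ge m/2$. Then for every subspace $E$ of dimension at most one,
\begin{equation}\label{hit}
\Pr\big(\operatorname{dist}(\theta,E)\le\tfrac14\big)\le e^{-m/32}.
\end{equation}
Indeed, the distance is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its second moment is at least $\frac12-\frac1m$ and its variance is at most $\frac1m$. Its mean is thus at least $\frac12$, and Gaussian concentration gives (\ref{hit}).

\subsection{One Information Budget for the Whole Run}
Put $\vartheta_t=\sqrt m\,\theta_t$ and $\vartheta=(\vartheta_1,\dots,\vartheta_T)$. To a query $x$, associate the row vector
\[
U(x)=\frac\alpha{\sqrt m}\big(u_1(x),\dots,u_T(x)\big)\in\R^{mT}.
\]
By Lemma \ref{chain}(ii), $\|U(x)\|^2\le C_1P/n$ for an absolute constant $C_1$. In the next two subsections, the answer to agent $i$ in round $k$ has the form
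\begin{equation}\label{linear}
\alpha\sum_{t=0}^TR_t(x)+U(x)\vartheta+\eta_{i,k}.
\end{equation}
Here $\eta_{i,k}$ is a linear functional of a fixed centered Gaussian vector that is independent of $\vartheta$. Its coefficients depend only on $i$, $k$ and the row $U(x)$.

A \emph{design} is a deterministic $nK\times mT$ matrix $U$, with one row for each pair $(i,k)$, whose rows have squared norm at most $C_1P/n$. Let $\Omega(U)$ be the covariance of $\eta=(\eta_{i,k})$ under this design, and define
\[
\mathcal I(U)=\sup_V\big\{2\tr V^\top U-\tr V^\top\Omega(U)V\big\}.
\]
When $\Omega(U)$ is invertible, this equals $\tr U^\top\Omega(U)^{-1}U$, the trace of the Fisher information.

\begin{lemma}\label{budget}
If $\mathcal I(U)\le mT/2$ for every design, then (\ref{goal}) holds, even if the agents pool all their answers immediately.
\end{lemma}
\begin{proof}
We run the algorithm against a simulator that keeps a counter $t$, initially $1$. The simulator answers by (\ref{linear}), after replacing $R_s$ by zero for $s\ge t$ and $u_s$ by zero for $s>t$. The replacement also applies to the row that determines $\eta_{i,k}$. The \emph{history} consists of the answers so far and $\theta_1,\dots,\theta_{t-1}$. After each round, the simulator computes the covariance $\Gamma$ of $\vartheta_t$ given the history. If $\tr\Gamma<m/2$, it adds $\theta_t$ to the history and increases the counter. It stops if the counter exceeds $T$.

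By Lemma \ref{chain}(i), each new item of the history is an affine functional of one Gaussian vector, with coefficients determined by the earlier history. By induction on the items, the conditional law of that vector is Gaussian. Its covariance is the one that would result if the realized functionals had been fixed in advance. In particular, $\Gamma\preceq I$. The vectors $\vartheta_s$ with $s>t$ have not been used, so conditionally they remain standard and independent of the other coordinates.

\emph{The counter never exceeds $T$.} Suppose that it does on some run. Freeze the rows used on that run and pad them with zero rows to obtain a design $U=[U_1,\dots,U_T]$, where $U_t$ is the column block that multiplies $\vartheta_t$. Consider the non-adaptive experiment with this design.

Let $k_t$ be the round after which $\theta_t$ entered the history. Up to that round, the blocks $U_s$ with $s>t$ vanish. The data at that moment are therefore equivalent to $\vartheta_1,\dots,\vartheta_{t-1}$ together with the first $k_t$ rounds of $X_t=U_t\vartheta_t+\eta$. The former are independent of $(\vartheta_t,\eta)$, so the conditional mean of $\vartheta_t$ is $V_t^\top X_t$ for some matrix $V_t$. Its second moment is $m-\tr\Gamma>m/2$. Hence
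\[
\frac m2<\E\|V_t^\top X_t\|^2=2\E\langle\vartheta_t,V_t^\top X_t\rangle-\E\|V_t^\top X_t\|^2\le2\tr V_t^\top U_t-\tr V_t^\top\Omega(U)V_t .
\]
Summing over $t$ gives $\mathcal I(U)>mT/2$, a contradiction.

\emph{The simulation is accurate.} At the start of each round, and at the output, $\tr\Gamma\ge m/2$. By (\ref{hit}), a query or output made with counter $t$ hits a given $s\ge t$ with conditional probability at most $e^{-m/32}$. For $s>t$, we condition also on $\theta_t,\dots,\theta_{s-1}$ to see this. So, except with probability $(nK+1)Te^{-m/32}$, no such hit occurs. In that case Lemma \ref{chain}(i) shows that the true and simulated runs coincide, and the output does not hit $T$.
\end{proof}

\subsection{The Water-Level Term}
Let $\theta'_{i,t}\sim N(0,I/m)$ be independent, take $\delta=\min\{\delta_0,C_1^{-1/2}\}$, and set
\[
F_i=\alpha\Big(R_0+\sum_t\big(R_t+\langle u_t,\theta_t+\delta\sqrt n\,\theta'_{i,t}\rangle\big)\Big).
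\]
Their average is $\F$, with $\theta'_t=n^{-1/2}\sum_i\theta'_{i,t}\sim N(0,I/m)$. Let the agents have independent additive stationary Gaussian noises of spectrum $S$, so that (\ref{spec}) holds.

We count the tilts $\theta'_{i,t}$ as part of $\eta$. Then $\Omega(U)$ is block diagonal over the agents. If $U^i$ denotes the $K$ rows of agent $i$, the $i$-th block is $G_i+\Sigma$, where
\[
\Sigma=\mathsf T(S),\qquad G_i=\delta^2n\,U^iU^{i\top},\qquad\tr G_i\le KP .
\]
Let $E=\mathsf T((\lambda-S)_+)$. Then $E\succeq0$, $\tr E=KP$ and $E+\Sigma\succeq\lambda I$. If $\Sigma$ is invertible,
\begin{align}
\tr G_i(G_i+\Sigma)^{-1}&=K-\tr\Sigma(G_i+\Sigma)^{-1}\le K-\tr\Sigma(G_i+E+\Sigma)^{-1}\notag\\
&=\tr(G_i+E)(G_i+E+\Sigma)^{-1}\le\frac{2KP}\lambda .\label{wf}
\end{align}
Dividing by $\delta^2n$ and summing over the agents gives
\[
\mathcal I(U)\le\frac{2KP}{\delta^2\lambda}.
\]
If $\Sigma$ is singular, use $\Sigma+sI$ and let $s\downarrow0$ for each fixed $V$. Lemma \ref{budget} now applies whenever $K\le\delta^2Tm\lambda/(4P)$. This gives the second term.

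For identical local functions, take $F_i=\F$. Then $\Omega(U)=\delta^2UU^\top+I_n\otimes\Sigma$, with $\tr\delta^2UU^\top\le KP$. Repeat (\ref{wf}) in dimension $nK$ with $E=I_n\otimes\mathsf T((\lambda(P/n)-S)_+)$, whose trace is again $KP$. This gives the same bound with $\lambda(P/n)$.

\subsection{The Slope Term}
Take $\delta=0$ and $F_i=\F$. Let the noise at $x$ be $\frac{c_1}\epsilon U(x)\xi_{i,k}$, where $\xi_{i,k}\in\R^{mT}$. All coordinates of all the processes $\xi_i$ are independent stationary Gaussian with spectrum $S_1$.

We first check (\ref{spec}). The aggregate error has the same law as the error of one agent. The $T$ blocks of $m^{-1/2}\sum_kb_k\xi_{i,k}$ are Gaussian with covariance $m^{-1}(\int|\hat b|^2S_1)I$. Since $\log T\le m$, their largest squared norm has expectation at most $C\int|\hat b|^2S_1$. By Lemma \ref{chain}(ii), the two expectations in (\ref{spec}), in the original units, are at most
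\[
\frac{Cc_1^2\alpha^2}{\epsilon^2}\int|\hat b|^2S_1\qquad\text{and}\qquad\frac{Cc_1^2\alpha^2}{\epsilon^2h^2}\int|\hat b|^2S_1 .
\]
We have $\alpha/\epsilon\asymp h\asymp\epsilon/L$ and $S\ge(\epsilon/L)^2S_1$. So (\ref{spec}) holds for a small absolute constant $c_1$.

The block of $\Omega(U)$ for agent $i$ is $\Omega_i=(c_1/\epsilon)^2\,\mathsf T(S_1)\circ(U^iU^{i\top})$. Let $V$ have the same size as $U^i$. Write $V_k$ and $U^i_k$ for their rows, and put $\Psi(\omega)=\sum_{k=1}^Ke^{2\pi\mathrm{i}k\omega}V_k^\top U^i_k$. Then
\[
\tr V^\top U^i=\tr\Psi(0),\qquad\tr V^\top\Omega_iV=\frac{c_1^2}{\epsilon^2}\int\|\Psi\|_F^2S_1 .
\]
We compare the two by a rank argument in the spirit of \citet{Vybiral}. For $0<\omega_0\le\frac12$, consider the integral operator on $L^2([0,\omega_0];\mathbb C^{mT})$ with kernel $\Psi(\omega-\omega')$. It is a sum of $K$ operators of rank at most one. Its trace is $\omega_0\tr\Psi(0)$, and its squared Hilbert--Schmidt norm is at most $\omega_0\int_{-\omega_0}^{\omega_0}\|\Psi\|_F^2$. The squared trace is at most the rank times the squared Hilbert--Schmidt norm, so
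\[
\omega_0\big(\tr\Psi(0)\big)^2\le K\int_{-\omega_0}^{\omega_0}\|\Psi\|_F^2 .
\]
By the definition of $\kappa$, it follows that $\tr V^\top\Omega_iV\ge\frac{c_1^2\kappa\sigma^2}{K\epsilon^2}(\tr V^\top U^i)^2$. Maximizing over $V$ and summing over the agents,
\[
\mathcal I(U)\le\frac{nK\epsilon^2}{c_1^2\kappa\sigma^2}.
\]
Lemma \ref{budget} applies whenever $K\le c_1^2\kappa\,Tm\sigma^2/(2n\epsilon^2)$. This gives the third term.

\subsection{The Diameter Term}
Let $D\ge1$ and $\delta=0$, and use no noise. Call $R_t+\langle u_t,\theta_t\rangle$ \emph{link} $t$. For $t\ge2$, it vanishes at points that hit neither $t-1$ nor $t$. Give $\alpha R_0$ to every agent. Choose two agents at distance $D$. Give the odd links to one and the even links to the other, each multiplied by $n\alpha$.

Let $K\le(T-1)D$, and divide the rounds into phases of length $D$. In phase $j$, simulate the answers using only $R_0$ and links $1,\dots,j$. All queries of this phase are then functions of $\theta_1,\dots,\theta_j$. The answers to the holder of link $j$ are correct unless it hits some $s>j$.

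The answers to the other chosen agent are correct unless it hits some $s\ge j$. Information about $\theta_j$ needs $D$ rounds to reach that agent, so its queries in phase $j$ depend only on $\theta_1,\dots,\theta_{j-1}$. Finally, the simulated output does not depend on $\theta_T$. Each of these possible hits has probability at most $e^{-m/32}$ by (\ref{hit}), and a union bound gives (\ref{goal}). This completes the proof of Theorem \ref{lower}.\qed

\section{Proof of Lemma \ref{chain}}\label{appD}
The coordinate $w$ acts as a clock. The function increases with $w$, except inside a thin moving well. Well $t$ starts at unit scale and travels in direction $\theta_t$. A deep well must be wide to keep the Hessian bounded, so the accumulated depth is stored in nested wells. Depth passes from old wells to new ones like carries in a counter.

\subsection{Construction}
Let $\varsigma(y)$ equal $0$ for $y\le0$, $y-\frac{\sin2\pi y}{2\pi}$ on $[0,1]$, and $1$ for $y\ge1$. This function is $C^2$, with $0\le\varsigma'\le2$ and $\int_0^1\varsigma=\frac12$. It satisfies $\varsigma'\ge c\varsigma$ wherever $\varsigma\le\frac34$. Let $\psi(y)=1-\varsigma(y-1)$, which is $1$ for $y\le1$ and $0$ for $y\ge2$.

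\textbf{Schedule.} Put $\rho=10^4$ and $B=2\rho$. The \emph{level} $l(t)$ of $t\ge1$ is the largest $l$ such that $B^l$ divides $t$. The \emph{successor} $t^+=t+B^{l(t)}$ is the next integer of level at least $l(t)$. Set $w_0=0$ and
\[
\ell_t=\rho^{l(t)+1},\qquad w_t=\sum_{s\le t}\ell_s\le\rho t\sum_{l\ge0}(\rho/B)^l=2\rho t .
\]

\textbf{Depths.} Define
\[
\chi_t(w)=-w+2\int_{-\infty}^{w-w_t}\varsigma,\qquad
\varsigma_t(w)=\varsigma\big(\rho^{-l(t)}(w-w_{t^+-1})-1\big),
\]
with $\varsigma_t\equiv0$ if $t^+>T$. The slope of $\chi_t$ is $-1$ for $w\le w_t$ and $1$ for $w\ge w_t+1$. Put
\[
\bar A_t=2\ell_t+\sum_{s:\,s^+=t}\bar A_s,\qquad
A_t(w)=\chi_{t-1}-\chi_t+\sum_{s:\,s^+=t}\bar A_s\varsigma_s-\bar A_t\varsigma_t .
\]
Thus a well $s$ of level $l$ \emph{transfers} its depth to $t=s^+$ while $w-w_{t-1}\in[\rho^l,2\rho^l]$. For each $t$ there is at most one such $s$ of each level $l\le l(t)$. These intervals are disjoint and end before $w_t$.

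Consequently $A_t\ge0$. It vanishes for $w\le w_{t-1}$ and equals $\bar A_t(1-\varsigma_t)$ for $w\ge w_t+1$. We call well $t$ \emph{alive} from $w_{t-1}$ until the end of its own transfer, endpoints included. If $t^+>T$, it stays alive forever. Outside this period $A_t=0$.

\textbf{Wells.} With $y=w-w_{t-1}$, let
\[
r_t(w)=1+(y-1)\varsigma(y-1)+(\ell_t-y)\varsigma(2y/\ell_t-1),\qquad
\psi_t(x)=\psi\Big(16\Big\|\frac{v-p_{t-1}}{r_t(w)}-\theta_t\Big\|\Big).
\]
Then $r_t=1$ for $y\le1$, $r_t=\ell_t$ for $y\ge\ell_t$, and $y/2\le r_t\le\min\{2y,\ell_t\}$ in between. Also $r_t\ge1$, $|r_t'|\le C$ and $|r_t''|\le C/r_t$.

At time $w$, the \emph{ball} of well $t$ is the open ball of radius $r_t/8$ about $p_{t-1}+r_t\theta_t$. Its \emph{floor} is the concentric closed ball of radius $r_t/16$. The function $\psi_t$ is $1$ on the floor and $0$ off the ball. For $w\ge w_t$, the well is at rest with center $p_t$.

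\textbf{Funnels.} Fix a $C^2$ function $\varphi$ with $\varphi(y)=y^2/2$ on $[0,12]$, and with $12\le\varphi'\le13$ and $|\varphi''|\le1$ on $[12,\infty)$. Writing $\bar v=v-p_t$ and $\bar w=w-w_t$, let
\[
\Phi_t=\varphi(\|\bar v\|)\,\psi\Big(\frac{|\bar w|}{\sqrt{1+\|\bar v\|^2/400}}\Big)\,\psi\Big(\frac{8\|\bar v\|}{\ell_t}\Big),\qquad
u_{t+1}=-\mu\,\psi\Big(\frac{\|\bar v\|}{12}\Big)\psi(|\bar w|)\,\bar v .
\]
The last factor of $\Phi_t$ is omitted for $t=0$. The small absolute constant $\mu\in(0,1]$ is chosen below. Finally, put
\[
R_0=\chi_0+\mu\Phi_0,\qquad R_t=-A_t\psi_t+\mu\Phi_t\quad(t\ge1).
\]

\subsection{Properties (i) and (ii)}
The dependence on the $\theta_s$ is as claimed. Let $t\ge1$. If $\psi_t(x)\ne0$, then $(v-p_{t-1})/r_t$ is within $1/8$ of $\theta_t$. If $\Phi_t(x)\ne0$ or $u_{t+1}(x)\ne0$, then $\|v-p_t\|\le\ell_t/4$, so $(v-p_{t-1})/\ell_t$ is within $1/4$ of $\theta_t$. In each case $x$ hits $t$. This proves (i).

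The $u_t$ are translates of one map, which is bounded by $C\mu$ together with its first two derivatives, in operator norm. They are supported in the disjoint slabs $|w-w_{t-1}|\le2$. This proves (ii).

For (iii), it suffices to treat $\delta=0$. Indeed, the tilts change $H$ and its first two derivatives by at most $C\delta$, which is absorbed by adjusting $c_0,C_0$ and taking $\delta_0$ small. Assume (\ref{good}) from now on. In particular, $\|\theta_t\|\le2$. Write
\[
W=\chi_0-\sum_tA_t\psi_t .
\]

\subsection{Three Estimates}
\textbf{1. Depths.} Unrolling the recursion shows that $\bar A_t$ is twice the sum of $\ell_j$ over those $j$ whose sequence $j,j^+,j^{++},\dots$ contains $t$. Levels do not decrease along such a sequence, and a step from $j$ cannot jump over an integer of level at least $l(j)$.

Let $t_0\ge0$ be the last multiple of $B^{l(t)+1}$ before $t$. Every $j$ that contributes to $\bar A_t$ then lies in $(t_0,t]$. Since $l(t_0+j)=l(j)$ for $0<j\le t-t_0$,
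\[
\bar A_t\le2w_{t-t_0}\le CB^{l(t)}\le C\rho^{2l(t)}.
\]
A transfer of level $l$ therefore has size at most $C\rho^{2l}$ and lasts $\rho^l$. Once it has begun, both wells involved have $r\ge\rho^l/2$. Also $0\le\chi_{t-1}-\chi_t\le4r_t$. Summing over the levels gives
\begin{equation}\label{amp}
A_t\le Cr_t^2,\qquad|A_t'|\le Cr_t,\qquad|A_t''|\le C .
\end{equation}

We also claim that
\begin{equation}\label{steep}
A_t'\ge2\quad\text{and}\quad r_tA_t'\le CA_t\qquad\text{for }w_{t-1}+1\le w\le w_t .
\end{equation}
On this interval $\varsigma_t=0$ and $\chi_{t-1}-\chi_t=2y-1\ge\max\{1,r_t/2\}$. This proves the first inequality, and the second when no transfer is in progress.

Suppose that a well $s$ of level $l$ is transferring to $t$. Then $r_t\le4\rho^l$, so $r_tA_t'\le CB^l$. The $B^l-1$ integers strictly between $s$ and $t$ have level below $l$. Their sequences reach $t$ through transfers of level below $l$, which are already complete. Hence $A_t\ge1+2\rho(B^l-1)\ge B^l$, proving (\ref{steep}).

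\textbf{2. Nesting.} \emph{If $s<t$ are both alive, then the ball of $t$ lies in the floor of $s$.}

Let $l=l(s)$. Well $s$ is at rest and $t\le s^+$. We have $r_t\le4\rho^l$, because either $l(t)<l$, or $t=s^+$ and the transfer of $s$ has not ended. At most $B^{l-j}$ integers strictly between $s$ and $s^+$ have level $j$. So (\ref{good}) gives
\[
\|p_{t-1}-p_s\|^2\le4\sum_{j<l}B^{l-j}\rho^{2j+2}\le16\rho^{2l+1}.
\]
The ball of $t$ thus lies within $(4\sqrt\rho+9)\rho^l=409\rho^l$ of $p_s$. The floor of $s$ has radius $\ell_s/16=625\rho^l$.

\textbf{3. Funnels.} The function $\Phi_t$ is supported in the closed region
\[
|w-w_t|\le2+\|v-p_t\|/10,\qquad\|v-p_t\|\le\ell_t/4,
\]
without the second condition for $t=0$. These regions are disjoint. To see this, let $s<t$ and $y=w_t-w_s\ge\ell_t\ge\rho$. A point of region $t$ has $\|v-p_s\|\le9y/4$ and $w-w_s\ge y-2-y/40>2+9y/40$. It is therefore outside region $s$.

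We have $\varphi(\|\bar v\|)\le C(1+\|\bar v\|)$, and the first two derivatives of this factor are bounded. For $j=1,2$, the $j$-th derivatives of the two cutoffs in $\Phi_t$ are at most $C(1+\|\bar v\|)^{-j}$. Together with the bounds on $u_t$, this gives
\begin{equation}\label{small}
\|\nabla(H-W)\|\le C\mu,\qquad\|\nabla^2(H-W)\|_{\mathrm{op}}\le C\mu .
\end{equation}

\subsection{Smoothness and Initial Gap}
By the bounds on $r_t$, the $j$-th derivatives of $\psi_t$ are at most $Cr_t^{-j}$ for $j=1,2$. By (\ref{amp}), each $A_t\psi_t$ has Hessian at most $C$. At any time, at most four depths have a nonzero first or second derivative. By nesting, at any point at most one alive well has a nonzero first or second derivative of $\psi_t$. So at most five of the terms $A_t\psi_t$ contribute to $\nabla^2W$. With (\ref{small}), this gives $\|\nabla^2H\|_{\mathrm{op}}\le C$.

Telescoping the definition of $A_t$ gives
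\begin{equation}\label{floors}
\Lambda_j:=\chi_0-\sum_{s\le j}A_s=\chi_j+\sum_{s\le j<s^+}\bar A_s\varsigma_s .
\end{equation}
Thus $W\ge\Lambda_T=\chi_T\ge-w_T-1$. The funnels are nonnegative, $\sum_t\langle u_t,\theta_t\rangle$ is bounded, and $H(0)=0$. Hence $H(0)-\inf H\le CT$.

\subsection{The Gradient Bound}
By (\ref{floors}), $\Lambda_j'=-1$ for $w\le w_j$, and $\Lambda_j'\ge1$ for $w\ge w_j+1$.

Fix a point $x=(v,w)$ that does not hit $T$. Let $j$ be the largest alive well whose ball contains $v$, with $j=0$ if there is none. Then $j<T$. By nesting, $W$ has the same gradient at $x$ as
\[
(1-\psi_j)\Lambda_{j-1}+\psi_j\Lambda_j=\Lambda_j+(1-\psi_j)A_j ,
\]
where this expression means $\chi_0$ if $j=0$. If $j=0$ and $w\le0$, then $\partial_wW=-1$. Four cases remain.

\begin{enumerate}
\item[(a)] \emph{$w\ge w_j+1$.} The well is at rest, so $\partial_wW\ge1$.

\item[(b)] \emph{$w_j\le w\le w_j+1$.} Put $\bar v=v-p_j$. The cutoffs of $\Phi_j$ equal one here and the other funnels vanish, so
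\[
\nabla_vH=\nabla_vW+\mu\nabla_v\big[\varphi(\|\bar v\|)-\psi(\|\bar v\|/12)\langle\bar v,\theta_{j+1}\rangle\big].
\]
If $\|\bar v\|\le12$, then $\nabla_vW=0$ and $\nabla_vH=\mu(\bar v-\theta_{j+1})$. This has norm at least $\mu/8$, because well $j+1$ is alive with $r_{j+1}=1$ and its ball does not contain $v$.

If $\|\bar v\|>12$, differentiate in the direction of $\bar v$. The derivative of $W$ is nonnegative, and that of the bracket is at least $12-2(1+4)=2$. So $\|\nabla H\|\ge2\mu$.

\item[(c)] \emph{$j\ge1$ and $w_{j-1}+1\le w\le w_j$.} The vector field
\[
\partial_w+\frac{r_j'}{r_j}(v-p_{j-1})\cdot\nabla_v
\]
has norm at most $C$ on the ball and annihilates $\psi_j$. Applied to $W$, it gives $-1+(1-\psi_j)A_j'$. If this has absolute value at least $1/2$, then $\|\nabla W\|\ge c$.

Otherwise $\frac12\le(1-\psi_j)A_j'\le\frac32$, and $A_j'\ge2$ gives $1-\psi_j\le\frac34$. The inequality $\varsigma'\ge c\varsigma$ and (\ref{steep}) then yield
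\[
\|\nabla_vW\|\ge\frac{cA_j(1-\psi_j)}{r_j}\ge\frac{cA_j}{2r_jA_j'}\ge c .
\]

\item[(d)] \emph{$j\ge1$ and $w_{j-1}\le w\le w_{j-1}+1$.} Here $r_j=1$. On the floor, $\partial_wW=-1$. Off the floor, put $e=v-p_{j-1}-\theta_j$, so that $\|e\|\ge1/16$. Then $\nabla_vW$ is a nonnegative multiple of $e$. As in (b), $\nabla_v(H-W)=\mu e$. Hence $\|\nabla H\|\ge\mu/16$.
\end{enumerate}

In every case, either $\|\nabla H\|\ge\mu/16$, or $\|\nabla W\|\ge c$ with $c$ independent of $\mu$. By (\ref{small}), a small enough absolute constant $\mu$ gives $\|\nabla H\|\ge c_0$ in both situations. This proves (iii).\qed

\end{document}
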